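# Fixed Point Problems and Lipschitz Quasimonotone Variational Inequalities with Finitely Many Non-Minty Zeros: Strong Convergence and the Optimal Rate $N^{-1/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a Minty solution of a quasimonotone variational inequality that is also a fixed point of a pseudocontractive operator in a Hilbert space. Like Yin, Wu, and Wen, we assume that such a point exists and that only finitely many feasible zeros of the quasimonotone operator fail to be Minty solutions. For continuous operators, we give an algorithm that converges strongly to the nearest common solution. For Lipschitz operators, $N$ operator evaluations give a dual gap $O(N^{-1/3})$ on bounded sets and a fixed point residual $O(N^{-1/2})$, independently of the dimension. The auxiliary convex subproblems are not counted. In infinite dimensions, no deterministic or randomized method improves the worst-case order $N^{-1/3}$ for the sum of these two errors.

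## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $f\colon H\to H$ is an operator. The variational inequality for $f$ on $C$ asks for $x^\dagger\in C$ with
$$\langle f(x^\dagger),y-x^\dagger\rangle\ge0,\quad\forall y\in C.\tag{1}$$
Its solution set is written $\mathrm{Sol}(C,f)$. Optimality conditions, complementarity problems, and many equilibrium models take this form [1]. The dual, or Minty, solutions form the closed convex set
$$\mathrm{Sol}^d(C,f)=\{x\in C:\langle f(y),y-x\rangle\ge0,\ \forall y\in C\},\tag{2}$$
which lies in $\mathrm{Sol}(C,f)$ when $f$ is continuous. For bounded $C$, the usual measure of error in (2) is the dual gap
$$\mathrm{Gap}(x)=\sup_{y\in C}\langle f(y),x-y\rangle.\tag{3}$$

Korpelevich's method [2] and Tseng's method [3] solve monotone Lipschitz problems. Boţ et al. [4] treated pseudomonotone problems with the relaxed iteration
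$$w_n=\mathrm{proj}_C[u_n-\varsigma_nf(u_n)],\qquad u_{n+1}=(1-\zeta_n)u_n+\zeta_n\big(w_n+\varsigma_n(f(u_n)-f(w_n))\big).\tag{4}$$
Liu and Yang [5] proved weak convergence of a self-adaptive Tseng method to a point of $\mathrm{Sol}(C,f)$ for quasimonotone, Lipschitz, sequentially weakly continuous $f$. They assumed that a Minty solution exists and that the set
$$Z=\{x\in C:f(x)=0\}\setminus\mathrm{Sol}^d(C,f)\tag{5}$$
is finite. Wang et al. [6] replaced finiteness by a separation condition. They obtained strong convergence and rates under a further growth condition along the iterates. In finite dimensions, the methods of Ye and He [7] and of Burachik and Díaz Millán [8] converge to a point of $\mathrm{Sol}(C,f)$ if $f$ is continuous and a Minty solution exists.

Yin, Wu, and Wen [9] combined (4) with an Ishikawa step for a Lipschitz pseudocontractive operator $T$. Their target is
$$\Gamma=\mathrm{Sol}^d(C,f)\cap\mathrm{Fix}(T).\tag{6}$$
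They assume that $\Gamma\neq\emptyset$, that $Z$ is finite, and that $f$ is quasimonotone and Lipschitz with the following property (P): if $x_n\rightharpoonup x$ and $\liminf\|f(x_n)\|=0$, then $f(x)=0$. Their Theorem 1 asserts weak convergence to a point of $\Gamma$, without a rate. In fact, the limit can lie in $Z$ (Remark 1 below).

The known complexity bounds do not say how fast $\Gamma$ can be approximated. The dual gap estimates in [10], and those in [11] for optimization over the solution set, rely on monotonicity. The $O(N^{-1/2})$ bound of Dang and Lan [12] needs only Lipschitz continuity and a Minty solution, but it concerns the residual of (1), which vanishes on $Z$. If only the existence of a Minty solution is known, approximating one can take exponentially many evaluations in the dimension [13, Proposition 1.15].

Our aim is to reach $\Gamma$ itself and to determine the cost of doing so. We keep the assumptions of [9] on $\Gamma$ and $Z$, drop (P), and prove the following for quasimonotone $f$ and pseudocontractive $T$.

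(i) If $f$ and $T$ are continuous, a new algorithm converges strongly to the point of $\Gamma$ nearest to the initial guess.

(ii) If they are Lipschitz, then after $N$ evaluations the dual gap on bounded sets is $O(N^{-1/3})$ and the fixed point residual is $O(N^{-1/2})$. The algorithm uses neither Lipschitz constant.

(iii) In $\ell_2$, the order $N^{-1/3}$ for the sum of these errors is optimal, even among randomized methods. The hard instances satisfy all hypotheses of [9], with $f$ pseudomonotone and $T$ the projection onto a hyperplane.

To our knowledge, (ii) is the first dimension-free dual gap bound for this problem, and (iii) is the first matching lower bound. With random evaluation points, (i) and (ii) hold almost surely whenever $Z$ has length zero on each segment.

Several of our tools are borrowed. The outer loop is the shrinking projection scheme of [14], also used in [8], and the cut for $T$ follows Solodov and Svaiter [15]. Building a separating set from operator values near the current point is the idea of Konnov's combined relaxation [16]. Our inner loop is a form of Shor's space dilation [17] and of the online Newton step [18]; a related self-normalized update appears in [19]. The lower bound uses the maximum function of Nemirovsky and Yudin [20], smoothed as in [21] and hidden from randomized methods in the spirit of [22]. The exponent $1/3$ comes from two new ingredients: the geometric estimate in Lemma 4 and the construction (24)–(25).

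## 2. Preliminaries

An operator $f\colon H\to H$ is called

(i) *monotone* if $\langle f(x)-f(y),x-y\rangle\ge0$;

(ii) *pseudomonotone* if $\langle f(y),x-y\rangle\ge0$ implies $\langle f(x),x-y\rangle\ge0$;

(iii) *quasimonotone* if $\langle f(y),x-y\rangle>0$ implies $\langle f(x),x-y\rangle\ge0$,

in each case for all $x,y\in H$. The product of a monotone operator and a positive function is pseudomonotone.

An operator $T\colon H\to H$ is *pseudocontractive* if $I-T$ is monotone. If $T$ is also continuous, then $I-T$ is maximally monotone, so $\mathrm{Fix}(T)$ is closed and convex [23].

The projection onto a nonempty closed convex set $K$ satisfies
$$\|p-\mathrm{proj}_K[u]\|^2\le\|p-u\|^2-\|\mathrm{proj}_K[u]-u\|^2,\quad\forall p\in K.\tag{7}$$
For a bounded, self-adjoint, positive, invertible operator $A$, put $\|v\|_A=\langle Av,v\rangle^{1/2}$. We write $g\otimes g$ for the map $v\mapsto\langle g,v\rangle g$, and $a_+=\max\{a,0\}$. Logarithms are natural.

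**Lemma 1** (see [23]). *Let $\psi\colon H\to\mathbb R$ be convex and $\ell$-Lipschitz, and let $0<\mu\le1$. The Moreau envelope $\psi_\mu(w)=\min_p\{\psi(p)+\|w-p\|^2/(2\mu)\}$ is convex and differentiable. Its gradient is $\mu^{-1}$-Lipschitz and has norm at most $\ell$. Moreover, $0\le\psi_\mu-\psi_1\le\ell^2/2$, and*
$$v=\nabla\psi_\mu(w)\iff v\in\partial\psi(w-\mu v).\tag{8}$$

**Lemma 2** (see [24]). *If $\mathcal L(w,a)$ is differentiable on $H\times\mathbb R$, convex in $w$, and concave in $a$, then $(\nabla_w\mathcal L,-\partial_a\mathcal L)$ is monotone on $H\times\mathbb R$.*

The next lemma quantifies a familiar perturbation argument for quasimonotone operators (compare [5, 16]).

**Lemma 3.** *Let $f\colon H\to H$ be quasimonotone and $\kappa$-Lipschitz. If $\langle f(y),w-y\rangle>0$, then*
$$\langle f(w),w-y\rangle\ge\|f(w)\|\,\frac{\langle f(y),w-y\rangle}{\|f(y)\|+2\kappa\|w-y\|}.\tag{9}$$

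*Proof.* Let $s$ denote the fraction in (9). Then $s\le\|w-y\|$. For $\|h\|<s$,
$$\langle f(y+h),w-y-h\rangle\ge\langle f(y),w-y\rangle-\|h\|\big(\|f(y)\|+2\kappa\|w-y\|\big)>0.$$
Quasimonotonicity gives $\langle f(w),w-y\rangle\ge\langle f(w),h\rangle$. Take the supremum over $h$. □

Suppose that $x$ violates one inequality in (2) by $\xi$. Lemma 3 shows that the half-spaces $\{p:\langle f(w),p-w\rangle\le0\}$, for $w$ near $x$, contain a common ball of radius proportional to $\xi$. We now show that they also contain a disc of codimension at most two whose radius can be as large as a multiple of $\sqrt\xi$.

**Lemma 4.** *Let $f\colon H\to H$ be quasimonotone and $\kappa$-Lipschitz. Let $x,y\in C$ satisfy $\xi:=\langle f(y),x-y\rangle>0$, and let $D\ge\|x-y\|$. Put*
$$\delta=\frac{\xi}{\|f(y)\|},\qquad\sigma=\frac{\xi}{\|f(y)\|+\kappa D},\qquad\gamma=\frac\sigma8\sqrt{\frac D\delta},\tag{10}$$
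*so that $\sigma\le\delta\le D$. There are a point $q\in[x,y]$ and a subspace $E$ of dimension one or two with the following property. Every $w$ with $\|w-x\|\le\delta/24$ lies outside $\mathrm{Sol}^d(C,f)$ and satisfies*
$$\langle f(w),w-q\rangle\ge\max\Big\{\frac\sigma{48}\|f(w)\|,\ \gamma\,\mathrm{dist}(f(w),E)\Big\}.\tag{11}$$

*Proof.* Write $\rho=\|f(y)\|$, $M=\rho+\kappa D$, and $\lambda=\rho/(4M)\le1/4$. Then $\sigma=4\lambda\delta$, and hence
$$\gamma\le\lambda D,\qquad\kappa\gamma^2=\frac{\kappa D\sigma^2}{64\delta}\le\frac{\lambda\xi}{16}.$$
Set $q=y+\lambda(x-y)$ and $E=\mathrm{span}\{f(y),f(q)\}$.

Take $h\perp E$ with $\|h\|\le\gamma$, and put $y'=q+h$. We have $\kappa\|y'-y\|\le2\lambda\kappa D\le\rho/2$, so $\rho/2\le\|f(y')\|\le3\rho/2$. Since $h\perp f(y)$, we have $\langle f(y),y'-y\rangle=\lambda\xi$. Lemma 3 yields
$$\langle f(y'),y'-y\rangle\ge\frac\rho2\cdot\frac{\lambda\xi}{2\rho}=\frac{\lambda\xi}4.$$
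Since $h\perp f(q)$,
$$\langle f(y'),h\rangle=\langle f(y')-f(q),h\rangle\le\kappa\gamma^2\le\frac{\lambda\xi}{16}.$$
The identity $\lambda(x-y')=(1-\lambda)(y'-y)-h$ now gives $\langle f(y'),x-y'\rangle\ge3\xi/16-\xi/16=\xi/8$. Consequently, for $\|w-x\|\le\delta/24$,
$$\langle f(y'),w-y'\rangle\ge\frac\xi8-\frac{3\rho}2\cdot\frac\delta{24}=\frac\xi{16}>0.\tag{12}$$
By quasimonotonicity, $\langle f(w),w-q\rangle\ge\langle f(w),h\rangle$. Maximizing over $h$ gives the second bound in (11).

For the first bound, take $h=0$ in (12) and apply Lemma 3 to $q$ and $w$. Here
$$\|f(q)\|+2\kappa\|w-q\|\le\tfrac32\rho+\tfrac{25}{12}\kappa D\le3M.$$
Finally, $\langle f(y),w-y\rangle\ge\xi-\rho\delta/24>0$, so $w\notin\mathrm{Sol}^d(C,f)$. □

## 3. Main Results

We exclude the trivial case in which $C$ is a single point, and we work under three conditions.

(C1) $f\colon H\to H$ is quasimonotone and continuous.

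(C2) $T\colon H\to H$ is pseudocontractive and continuous.

(C3) $\Gamma\ne\emptyset$, and the set $Z$ in (5) has a finite number $m$ of elements.

**Remark 1.** These conditions follow from those of [9]. Even under the stronger conditions, the algorithm of [9] can miss $\Gamma$. Let $H=\mathbb R$, $C=[-1,1]$, $f(x)=|x|$, and $T=I$. Then $\Gamma=\{-1\}$ and $Z=\{0\}$. With the parameters $\varsigma_0=\beta=\zeta_n=1/2$ of [9] and any $u_0\in(0,1]$, that algorithm reduces to (4) with $\varsigma_n=1/2$. Thus $u_{n+1}=\frac78u_n\to0\notin\Gamma$, and $\mathrm{Gap}(u_n)\ge1$ for all $n$.

We first describe an inner procedure. It returns a closed convex set containing $\mathrm{Sol}^d(C,f)$.

**Algorithm 1** (the procedure $\mathrm{Cut}(x,r,n)$). Initialization: given $x\in C$, $r>0$, and an integer $n\ge1$, put $v_1=x$ and $A_1=I$. Perform Steps 1 and 2 for $i=1,\dots,n^2$.

*Step 1.* Choose $w_i\in C\setminus\{w_1,\dots,w_{i-1}\}$ with
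$$\|w_i-v_i\|_{A_i}\le r/n.\tag{13}$$
Put $g_i=f(w_i)/\|f(w_i)\|_{A_i^{-1}}$ if $f(w_i)\ne0$, and $g_i=0$ otherwise.

*Step 2.* Compute
$$A_{i+1}=A_i+\frac{g_i\otimes g_i}{3n},\qquad v_{i+1}=\operatorname*{argmin}_{v\in C}\Big\|v-v_i+\frac rnA_{i+1}^{-1}g_i\Big\|_{A_{i+1}}.\tag{14}$$

*Output.* Return $K=\{p\in C:\langle f(w_i),p-w_i\rangle\le0,\ 1\le i\le n^2\}$.

The main algorithm maintains a closed convex set $\Omega$ and the point $x=\mathrm{proj}_\Omega[u_0]$. To *test* a pair $(K,r)$ means to compute $x^+=\mathrm{proj}_{\Omega\cap K}[u_0]$. The test *succeeds* if $\|x^+-x\|>r$. In that case, $(\Omega,x)$ is replaced by $(\Omega\cap K,x^+)$ and the algorithm returns at once to its Step 1. A failed test changes nothing.

**Algorithm 2.** Initialization: choose any $u_0\in H$ and $R>0$. Put $\Omega=C$, $x=\mathrm{proj}_C[u_0]$, and $k=1$.

*Step 1.* If $x\ne T(x)$, put $r=8^{-k}R$ and
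$$w=x-2r\frac{x-T(x)}{\|x-T(x)\|},\qquad K=\{p\in H:\langle w-T(w),p-w\rangle\le0\},\tag{15}$$
and test $(K,r)$.

*Step 2.* For $j=0,1,\dots,k$, in this order, test $(\mathrm{Cut}(x,r_j,n_j),r_j)$, where
$$r_j=4^{j-k}R,\qquad n_j=2^{j+k}.\tag{16}$$

*Step 3.* Record $u_k=x$, increase $k$ by one, and go to Step 1.

**Remark 2.** (i) The choice in (13) is always possible, because $C$ contains a nondegenerate segment starting at $v_i$. One may take $w_i=v_i$ unless this point has already been used.

(ii) We count only evaluations of $f$ and $T$. The subproblems in (14) and in the tests are strongly convex quadratic minimizations over $C$, possibly intersected with finitely many half-spaces. They need no further evaluations, but they cost more than the single projection per step in [9], and the number of stored half-spaces grows. We have not optimized numerical constants.

Two lemmas describe the behavior of Algorithm 1.

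**Lemma 5.** *Let $K=\mathrm{Cut}(x,r,n)$, and let $p\in K$ satisfy $\|p-x\|\le2r$. Then $\|w_i-x\|\le6r$ for every $i$, and*
$$\sum_{i=1}^{n^2}\langle g_i,w_i-p\rangle\le8rn.\tag{17}$$

*Proof.* Put $\eta=r/n$, $\Phi_i=\|v_i-p\|_{A_i}^2$, $s_i=\langle g_i,w_i-p\rangle\ge0$, and $\hat s_i=\langle g_i,v_i-p\rangle$. Since $\|g_i\|_{A_{i+1}^{-1}}\le\|g_i\|_{A_i^{-1}}\le1$, we have $|\hat s_i|\le\Phi_i^{1/2}$ and, by (13), $|\hat s_i-s_i|\le\eta$. The projection in (14) is nonexpansive in the norm $\|\cdot\|_{A_{i+1}}$, so
$$\Phi_{i+1}\le\Phi_i+\frac{\hat s_i^2}{3n}-2\eta\hat s_i+\eta^2.$$
If $\Phi_i\le9r^2$, then $\hat s_i^2/(3n)\le\eta|\hat s_i|\le\eta(s_i+\eta)$, and therefore $\Phi_{i+1}\le\Phi_i-\eta s_i+4\eta^2$. Starting from $\Phi_1\le4r^2$, induction gives
$$\Phi_{i+1}+\eta\sum_{l\le i}s_l\le4r^2+4i\eta^2\le8r^2,\qquad i\le n^2.$$
This proves (17). Since $A_i\ge I$, it also gives
$$\|w_i-x\|\le\|w_i-v_i\|+\|v_i-p\|+\|p-x\|\le6r.\qquad\square$$

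**Lemma 6.** *Assume (C3), and let $K=\mathrm{Cut}(x,r,n)$ satisfy $\mathrm{dist}(x,K)\le r$. Let $q\in C$, $D\ge\max\{r,\|q-x\|\}$, and $a,b>0$, and let $E$ be a subspace of dimension one or two. Suppose that every $w\in C$ with $\|w-x\|\le6r$ lies outside $\mathrm{Sol}^d(C,f)$ and satisfies*
$$\langle f(w),w-q\rangle\ge\max\{a\|f(w)\|,\ b\,\mathrm{dist}(f(w),E)\}.$$
*Then*
$$n^2\le m+\frac{16nD}b+22n\log\Big(1+\frac{8nD}a\Big).\tag{18}$$

*Proof.* Apply Lemma 5 to $p_0=\mathrm{proj}_K[x]$. It shows that the hypothesis applies to every $w_i$. In particular, $q\in K$. The point $p=(1-r/D)p_0+(r/D)q$ therefore lies in $K$, and $\|p-x\|\le2r$. Moreover,
$$\langle g_i,w_i-p\rangle\ge\frac rD\max\{a\|g_i\|,\ b\,\mathrm{dist}(g_i,E)\}.$$
By (17),
$$\Sigma:=\sum_i\|g_i\|\le\frac{8nD}a,\qquad\sum_i\mathrm{dist}(g_i,E)\le\frac{8nD}b.\tag{19}$$

We divide the $n^2$ indices into three groups. If $g_i=0$, then $w_i\in Z$. As the $w_i$ are distinct, this happens at most $m$ times. By (19), at most $16nD/b$ indices have $\mathrm{dist}(g_i,E)>1/2$. Let $J$ be the number of remaining indices.

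Fix an orthonormal basis of $E$, and let $G_i$ be its Gram matrix for the inner product $\langle A_i^{-1}\cdot,\cdot\rangle$. Let $\Pi_i$ be the orthogonal projection onto $E$ for that inner product. The rank-one formulas for inverses and determinants give
$$A_{i+1}^{-1}=A_i^{-1}-\frac{(A_i^{-1}g_i)\otimes(A_i^{-1}g_i)}{3n+1},\qquad\frac{\det G_{i+1}}{\det G_i}=1-\frac{\|\Pi_ig_i\|^2_{A_i^{-1}}}{3n+1}.$$
The last ratio never exceeds one. For each of the $J$ remaining indices, $\|g_i\|_{A_i^{-1}}=1$. Since $A_i^{-1}\le I$,
$$\|\Pi_ig_i\|^2_{A_i^{-1}}\ge1-\mathrm{dist}(g_i,E)^2\ge\frac34.$$
As $\det G_1=1$, it follows that $\det G_{n^2+1}\le\exp(-3J/(16n))$.

On the other hand, $\|A_{n^2+1}\|\le(1+\Sigma)^2$ and $\dim E\le2$, so $\det G_{n^2+1}\ge(1+\Sigma)^{-4}$. Thus $J\le\frac{64}3n\log(1+\Sigma)$. Adding the three counts gives (18). □

We can now state the convergence theorem. Let $N_k$ be the total number of evaluations of $f$ and $T$ made before $u_k$ is recorded, and put $d_0=\mathrm{dist}(u_0,\Gamma)$.

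**Theorem 1.** *Under (C1)–(C3), Algorithm 2 has the following properties.*

*(i) Every $u_k$ is defined, $\{u_k\}$ converges strongly to $\mathrm{proj}_\Gamma[u_0]$, and*
$$N_k\le\Big(1+\frac{2d_0^2}{R^2}\Big)64^k.\tag{20}$$

*(ii) If $T$ is $L$-Lipschitz, then $\|u_k-T(u_k)\|\le6(1+L)R\,8^{-k}$ for all $k\ge1$.*

*(iii) If $f$ is $\kappa$-Lipschitz, $k\ge10$, and $4^k>8m$, then for every $y\in C$,*
$$\langle f(y),u_k-y\rangle\le2^{13}\,4^{-k}D\big(\|f(y)\|+\kappa D\big),\quad\text{where }D=\max\{R,\|u_k-y\|\}.\tag{21}$$

*Proof.* We begin with (20). The half-space in (15) contains $\mathrm{Fix}(T)$ because $I-T$ is monotone, and each output of Algorithm 1 contains $\mathrm{Sol}^d(C,f)$. Hence $\Gamma\subset\Omega\subset C$ at all times, all projections exist, and $\|x-u_0\|\le d_0$. By (7), a successful test satisfies
$$\|x^+-x\|^2\le\|x^+-u_0\|^2-\|x-u_0\|^2.$$
The sum of $\|x^+-x\|^2$ over all successful tests is therefore at most $d_0^2$.

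Call the work from one entry into Step 1 until the next a *pass*, and consider a pass during which the counter equals $l$.

If it succeeds in Step 1, it uses two evaluations and $\|x^+-x\|^2>64^{-l}R^2$. If it succeeds in Step 2 at index $j$, it uses at most
$$2+\sum_{i=0}^j4^{i+l}\le2\cdot4^{j+l}$$
evaluations, and $\|x^+-x\|^2>16^{j-l}R^2$. In both cases, its cost is at most $2\cdot64^l\|x^+-x\|^2/R^2$.

Each success moves $x$ by more than $8^{-l}R$. So, for each $l$, finitely many successful passes are followed by one pass that reaches Step 3. That pass costs at most $2\cdot16^l$. Summing over $l\le k$ and using $\sum_{l=1}^k2\cdot16^l\le64^k$ proves (20).

Next, the points $u_k$, $k\ge1$, are the projections of $u_0$ onto decreasing sets. By (7),
$$\|u_l-u_k\|^2\le\|u_l-u_0\|^2-\|u_k-u_0\|^2,\qquad l\ge k\ge1.$$
The numbers $\|u_k-u_0\|$ are nondecreasing and bounded by $d_0$. Hence $u_k$ converges strongly to some $\bar u\in C$ with $\|\bar u-u_0\|\le d_0$. To finish (i), it suffices to show that $\bar u\in\Gamma$. We use the fact that every test in the pass recording $u_k$ fails, so that
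$$\mathrm{dist}(u_k,K)\le r\quad\text{for every pair }(K,r)\text{ tested in that pass.}\tag{22}$$

We first show that $\bar u\in\mathrm{Fix}(T)$. Write $Q=I-T$, and suppose that $Q(u_k)\ne0$. Let $r,w,K$ be as in (15) with $x=u_k$. By (22), some $p\in K$ satisfies $\|p-u_k\|\le r$. Then
$$\|p-w\|\le3r,\qquad\langle Q(u_k),p-w\rangle\ge r\|Q(u_k)\|,\qquad\langle Q(w),p-w\rangle\le0.$$
Subtracting the last two inequalities gives
$$\|Q(u_k)\|\le3\|Q(u_k)-Q(w)\|,\qquad\|u_k-w\|=2\cdot8^{-k}R.\tag{23}$$
Continuity of $Q$ at $\bar u$ now gives $Q(\bar u)=0$. If $T$ is $L$-Lipschitz, (23) also proves (ii).

Suppose that $\bar u\notin\mathrm{Sol}^d(C,f)$, and choose $y\in C$ with $\langle f(y),\bar u-y\rangle>0$. By continuity, there is $s>0$ such that $\langle f(y+h),w-y-h\rangle>0$ whenever $\|h\|\le s$ and $\|w-\bar u\|\le s$. Each such $w$ lies outside $\mathrm{Sol}^d(C,f)$, and quasimonotonicity gives
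$$\langle f(w),w-y\rangle\ge s\|f(w)\|.$$
For large $k$, Lemma 6 therefore applies to the test with $j=0$ in (22). We take $q=y$, $a=b=s$, any one-dimensional $E$, and $D=R+\sup_l\|u_l-y\|$. Since $n=2^k$, (18) reads $4^k\le m+O(k2^k)$, which is false for large $k$. Thus $\bar u\in\Gamma$, and (i) is proved.

It remains to prove (iii). Suppose that (21) fails for some $y\in C$, and apply Lemma 4 with $x=u_k$. In the notation (10), failure means that
$$D/\sigma<2^{-13}4^k.$$
In particular, $r_0=4^{-k}R\le\delta/144$. Let $j\le k$ be the largest index with $r_j\le\delta/144$, and put $r=r_j$ and $n=n_j$. Either $r=R$ or $r>\delta/576$. Since $\delta\le D$ and $R\le D$, both cases give $r/R\ge\delta/(576D)$. By (16), $n^2=16^kr/R$, and so
$$n\ge\frac{4^k}{24}\sqrt{\frac\delta D},\qquad n\ge2^k\ge1024.$$

We have $6r\le\delta/24$ and $r\le D$. By Lemma 4 and (22), Lemma 6 applies with $a=\sigma/48$ and $b=\gamma$. We bound the three terms in (18). First, $m<4^k/8\le n^2/8$. Second,
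$$\frac{16nD}\gamma=128n\,\frac D\sigma\sqrt{\frac\delta D}\le128\cdot2^{-13}\cdot24\,n^2=\frac38n^2.$$
Third, $1+384nD/\sigma\le1+384\cdot2^{-13}n^3\le n^3$. The last term is thus at most $66n\log n$, which is at most $n^2/2$ for $n\ge1024$. Hence (18) gives $n^2<n^2$, a contradiction. □

By (20) and (21), an error of order $4^{-k}$ costs $O(64^k)$ evaluations. We now show that this relation cannot be improved.

By an *$N$-evaluation method* we mean a rule that evaluates $f$ at points $w_1,\dots,w_N\in H$ and then outputs $w_{N+1}\in H$. Each of these points is a measurable function of a random seed and of the earlier values of $f$. The method knows $C$ and $T$ completely.

**Theorem 2.** *Let $H=\ell_2$, let $C$ be the closed ball of radius $6$ about $0$, and let $T(x)=x-\langle x,e_0\rangle e_0$, where $e_0$ is the first standard basis vector. Fix $N\ge1$, $\pi\in(0,1)$, and an $N$-evaluation method. There is a pseudomonotone, $16$-Lipschitz, sequentially weakly continuous operator $f\colon H\to H$, with $Z=\emptyset$ and with a zero in $\Gamma$, such that the output $\hat x$ satisfies*
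$$\mathrm{Gap}(\hat x)+5\|\hat x-T(\hat x)\|\ge\tfrac14N^{-1/3}$$
*with probability at least $1-\pi$.*

*Proof.* Put
$$\varepsilon=\tfrac14N^{-1/3},\qquad\ell=\tfrac12\sqrt\varepsilon,\qquad\theta=\varepsilon^2/N,\qquad\mu=\theta/8,\qquad\Lambda=\mu^{-1}+5.$$
Then $\varepsilon\le\ell\le1/4$, $\mu\le\varepsilon/8$, and $\ell N^{-1/2}=4\varepsilon^2$. Let $e_1,\dots,e_{N+1}$ be distinct standard basis vectors other than $e_0$, to be selected at the end. For $w\in H$, write $t=\langle w,e_0\rangle$ and $s=\langle w,e_{N+1}\rangle$.

*Construction.* Put $b_i=\ell e_i$ for $1\le i\le N$ and $b_{N+1}=\varepsilon e_{N+1}$. Define
$$\psi(w)=\max_{1\le i\le N+1}\{\langle b_i,w\rangle-i\theta\},\qquad\Delta=\psi_\mu-\psi_1.$$
By Lemma 1, $0\le\Delta\le\ell^2/2$.

Let $\chi(a)$ equal $0$ for $a\le1$, $(a-1)^2/2$ on $[1,2]$, $1-(3-a)^2/2$ on $[2,3]$, and $1$ for $a\ge3$. Put
$$\omega(a)=\tfrac14\ell^2(a-1)_+^2,\qquad S(a)=\mathrm{sign}(a)(|a|-\mu)_+.$$
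Define $F=G+B$, where
$$\begin{aligned}G(w)&=(1-\chi(s))\nabla\psi_\mu(w)+\chi(s)\nabla\psi_1(w)+\big(\chi'(s)\Delta(w)+\omega'(s)\big)e_{N+1},\\B(w)&=\big(t-2S(s)-2\varepsilon\big)e_0+S(s)e_{N+1}.\end{aligned}\tag{24}$$
Finally, set
$$f(w)=\big(\Lambda^{-1}+\beta(w)\big)F(w),\qquad\beta(w)=\Big(1-\sqrt{(t-4)^2+(s-4)^2}\Big)_+.\tag{25}$$

*Pseudomonotonicity.* The function
$$\mathcal L(w,a)=(1-\chi(a))\psi_\mu(w)+\chi(a)\psi_1(w)-\omega(a)$$
is convex in $w$. The function $-\partial_a\mathcal L=\chi'(a)\Delta(w)+\omega'(a)$ is Lipschitz in $a$ and vanishes for $a\le1$. For almost every $a>1$, its derivative is at least $-\Delta(w)+\ell^2/2\ge0$. Thus $\mathcal L$ is concave in $a$. Lemma 2, applied at points of the form $(w,\langle w,e_{N+1}\rangle)$, shows that $G$ is monotone.

For two points $w,w'$, let $\bar t,\bar s,\bar S$ be the differences of the values of $t,s,S(s)$. Since $S$ is nondecreasing and $1$-Lipschitz, $\bar S\bar s\ge\bar S^2$. Therefore
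$$\langle B(w)-B(w'),w-w'\rangle=\bar t^2-2\bar t\bar S+\bar S\bar s\ge(\bar t-\bar S)^2\ge0.$$
So $F$ is monotone and $f$ is pseudomonotone. In particular, every zero of $f$ in $C$ is a Minty solution, that is, $Z=\emptyset$.

*Continuity.* The operator $B$ is $3$-Lipschitz. The function $\chi'$ is $1$-Lipschitz with values in $[0,1]$, so Lemma 1 shows that $G$ is Lipschitz with constant $\mu^{-1}+4\ell+\ell^2$. Hence $F/\Lambda$ is $1$-Lipschitz.

On the support of $\beta$, we have $t,s\in[3,5]$ and $F=\nabla\psi_1+\omega'(s)e_{N+1}+B$. There $F$ is $5$-Lipschitz and $\|F\|\le10$. As $\beta$ is $1$-Lipschitz with values in $[0,1]$, the product $\beta F$ is $15$-Lipschitz on $H$. Thus $f$ is $16$-Lipschitz. It depends on finitely many coordinates, so it is sequentially weakly continuous.

*A common solution.* Let
$$z=-N^{-1/2}\sum_{i=1}^Ne_i-(\varepsilon+\mu)e_{N+1}.$$
Then $z\in C$ and $T(z)=z$. At the point $z-\mu\varepsilon e_{N+1}$, the first $N$ terms defining $\psi$ are at most $-4\varepsilon^2-\theta$. The last term equals
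$$-\varepsilon(\varepsilon+\mu+\mu\varepsilon)-\varepsilon^2-\theta\ge-3\varepsilon^2-\theta.$$
By (8), $G(z)=\nabla\psi_\mu(z)=\varepsilon e_{N+1}$. Since $S(-\varepsilon-\mu)=-\varepsilon$, we have $B(z)=-\varepsilon e_{N+1}$. Hence $f(z)=0$ and $z\in\Gamma$. Taking $y=z$ in (3) also shows that $\mathrm{Gap}\ge0$ on $H$.

*Points with small $s$ have large error.* Let $y=4e_0+4e_{N+1}\in C$. At $y-\varepsilon e_{N+1}$, the last term defining $\psi$ equals $4\varepsilon-2\varepsilon^2-\theta$, and the others are at most $-\theta$. So $\nabla\psi_1(y)=\varepsilon e_{N+1}$ by (8). Since $\omega'(4)=3\varepsilon/8$,
$$F(y)=-(4+2\varepsilon-2\mu)e_0+\big(4+\tfrac{11}8\varepsilon-\mu\big)e_{N+1}.$$
Both coefficients have modulus at most $5$, and $-\langle F(y),y\rangle=\frac52\varepsilon-4\mu\ge2\varepsilon$. If $|s|\le\mu$, it follows that
$$\langle F(y),w-y\rangle\ge2\varepsilon-5\mu-5|t|\ge\varepsilon-5|t|.$$
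Now $f(y)=(1+\Lambda^{-1})F(y)$, $\mathrm{Gap}\ge0$, and $|t|=\|w-T(w)\|$. Therefore
$$|\langle w,e_{N+1}\rangle|\le\mu\quad\Longrightarrow\quad\mathrm{Gap}(w)+5\|w-T(w)\|\ge\varepsilon.\tag{26}$$

*Each evaluation reveals at most one new direction.* For $1\le j\le N$, let $\psi^j$ be the maximum of the first $j$ terms defining $\psi$, and put
$$f_j(w)=\Lambda^{-1}\big(\nabla\psi^j_\mu(w)+(t-2\varepsilon)e_0\big).$$
This operator is determined by $e_0,\dots,e_j$. We claim that
$$|\langle w,e_i\rangle|\le\mu\ \text{ for }j\le i\le N+1\quad\Longrightarrow\quad f(w)=f_j(w).\tag{27}$$
Indeed, put $v=\nabla\psi^j_\mu(w)$ and $p=w-\mu v$. For $i\ge j$, we have $|\langle b_i,p\rangle|\le2\mu=\theta/4$. At $p$, the $j$th term therefore exceeds all later ones, so $\psi(p)=\psi^j(p)$. Since $\psi\ge\psi^j$ and $v\in\partial\psi^j(p)$, we get $v\in\partial\psi(p)$. Thus $v=\nabla\psi_\mu(w)$. Also, $\chi(s)$, $\chi'(s)$, $\omega'(s)$, $S(s)$, and $\beta(w)$ vanish when $|s|\le\mu$. This proves (27).

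*Selection of the directions.* We define random vectors $\hat w_j$ and nonrandom vectors $e_j$ recursively. Let $\hat w_1$ be the first query of the method. Suppose that $\hat w_1,\dots,\hat w_j$ and $e_0,\dots,e_{j-1}$ are defined. The coordinates of a random vector in $\ell_2$ tend to zero pointwise, and hence in probability. So there is an unused basis vector $e_j$ with
$$\mathbb P\Big(\max_{i\le j}|\langle\hat w_i,e_j\rangle|>\mu\Big)\le\frac\pi{N+1}.$$
If $j\le N$, let $\hat w_{j+1}$ be the point that the method produces from the answers $f_1(\hat w_1),\dots,f_j(\hat w_j)$.

This recursion fixes $f$. With probability at least $1-\pi$, we have $|\langle\hat w_i,e_j\rangle|\le\mu$ for all $1\le i\le j\le N+1$. On this event, (27) and induction show that the actual run on $f$ is $\hat w_1,\dots,\hat w_{N+1}$. Then (26) applies to its output. □

We conclude with two consequences.

**Corollary 1.** *Assume (C1)–(C3), with $f$ $\kappa$-Lipschitz and $T$ $L$-Lipschitz. Let $C$ be bounded, and take $R=\mathrm{diam}\,C$ and $u_0\in C$. Put $M_C=\sup_C\|f\|$. For every $N$ above a threshold depending only on $m$, the last point $u$ recorded by Algorithm 2 within $N$ evaluations satisfies*
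$$\mathrm{Gap}(u)\le2^{16}R(M_C+\kappa R)N^{-1/3},\qquad\|u-T(u)\|\le84(1+L)R\,N^{-1/2}.\tag{28}$$
*In particular, take $H,C,T$ as in Theorem 2, and consider the quasimonotone $16$-Lipschitz operators with $Z=\emptyset$ and a zero in $\Gamma$. On this class, the optimal worst-case expected value of $\mathrm{Gap}(\hat x)+\|\hat x-T(\hat x)\|$ after $N$ evaluations is $\Theta(N^{-1/3})$, for deterministic and for randomized methods.*

*Proof.* Here $d_0\le R$, so $N_k\le3\cdot64^k$, and $D=R$ in (21). The last recorded index $k$ satisfies $3\cdot64^{k+1}>N$. Hence $4^{-k}<6N^{-1/3}$ and $8^{-k}<14N^{-1/2}$. Theorem 1 gives (28) as soon as $N$ is large enough to force $k\ge10$ and $4^k>8m$.

For the last statement, $R=12$, $L=1$, and $M_C\le192$, so (28) is uniform over the class. The lower bound follows from Theorem 2 with $\pi=1/2$, since $\mathrm{Gap}\ge0$ on this class. □

**Corollary 2.** *Assume (C1), (C2), and $\Gamma\ne\emptyset$. Instead of finiteness, suppose that $Z$ meets every segment in a set of length zero. In Algorithm 1, draw $w_i$ uniformly from a nondegenerate segment in $C$ on which (13) holds. Then, almost surely, all conclusions of Theorem 1 hold with $m=0$.*

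*Proof.* The set $Z$ is Borel, being a difference of closed sets. Conditionally on the past, each $w_i$ lies in $Z$ or repeats an earlier point with probability zero. There are countably many draws, so almost surely none does. Finiteness of $Z$ was used only in Lemma 6, to count the indices with $w_i\in Z$, and that count is now zero. □

Corollary 2 covers every countable $Z$. It also covers continua of zeros, such as the unit sphere for $f(x)=\big|\|x\|-1\big|\,x$.

**Remark 3.** (i) A uniform deterministic rate is impossible without some restriction on $Z$. Let $C$ be the unit ball of $\ell_2$, let $T=I$, and answer all $N$ queries of a deterministic method by $0$. Choose a unit vector $e$ orthogonal to the queries and to the output $\hat x$. The operator $f(w)=(\frac12-\|w+e\|)_+\,e$ is quasimonotone, $1$-Lipschitz, and consistent with the answers. Yet $-e\in\Gamma$ and $\mathrm{Gap}(\hat x)\ge\langle f(-e),\hat x+e\rangle=1/2$.

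(ii) The optimality proved here concerns the sum of the dual gap and the fixed point residual in infinite dimensions. We do not claim it for $T=I$, for a fixed finite dimension, or for the second bound in (28) taken alone. Nor do we claim a rate for $\|u_k-\mathrm{proj}_\Gamma[u_0]\|$.
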